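# Risk-aware linear bandits with unknown local curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a risk-aware linear bandit, a risk measure of the reward, defined as the minimizer of an expected convex loss, is linear in the action. The regret bound of Saux and Maillard (2023) for this problem depends on the smallest and largest curvature of the loss. We give an optimistic algorithm whose leading regret term is $\tilde O(d\sqrt{\mathcal V_T})$. Here $\mathcal V_T$ depends only on the size of the loss derivative and on the curvature of the *expected* loss near the true risk values. Both are unknown and may change adversarially, as may the action sets. The loss need not be smooth or strongly convex, so quantiles are covered. We prove a lower bound that matches the leading term up to logarithmic factors. For $p$-expectiles, under the original assumptions, the dependence on $p$ drops from $p^{-2}$ to the optimal $\sqrt{\log(1/p)/p}$.

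## 1 INTRODUCTION

A linear bandit agent repeatedly chooses a vector from a changing set and observes a random reward. When the mean reward is linear in that vector, optimism gives regret $\tilde O(d\sqrt T)$ in dimension $d$ (Abbasi-Yadkori et al., 2011). Saux and Maillard (2023) extended this result to risk measures elicited by a convex loss. They assume that the second derivative of the loss lies in $[m,M]$, and that the *score*, its first derivative at the true risk value, is $R$-sub-Gaussian. With $\kappa=M/m$, and their parameter $\sigma$ equal to $R/\sqrt m$, their main theorem gives regret
$$O\big(\kappa\,(R/m)\,d\sqrt T\log T\big).$$
A variant in their appendix replaces $\kappa$ by $\sqrt\kappa$. They conjecture that $m$ can be moved to lower-order terms, as for logistic bandits (Faury et al., 2020), and they leave non-smooth losses open.

The harder factor to improve is $1/m$. Indeed, the usual generalized linear bandit argument (Filippi et al., 2010), run in the metric of the design matrix, already removes $\kappa$. Sharper generalized linear results (Faury et al., 2020; Kim et al., 2026) use the fact that the curvature is a known function of the parameter. This fails for risk measures. The relevant curvature is a tail probability for an expectile and a density for a quantile, and the parameter determines neither.

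Other work does not adapt to this curvature. Farsang et al. (2022) reduce expectile bandits to online regression, using the worst-case curvature. Wen et al. (2026) obtain upper and lower bounds for sparse quantile bandits with few arms, diverse i.i.d. contexts and a uniform density lower bound. For the mean, whose loss has constant curvature, Zhao et al. (2023) adapt to unknown variances.

**Contributions.** We introduce LinUCB-LC (for Local Curvature), which uses no lower bound on the curvature. Its regret is governed by a pooled form $\mathcal V_T$ of the sandwich variance of M-estimation (Theorem 1). This confirms the conjecture above in the following sense: $m$ and $\kappa$ leave the leading term, and the local curvatures $\mu_t\ge m$ take their place (Corollary 1). Theorem 2 shows that both the local curvatures and the pooling are necessary. The table gives the leading terms without logarithms of $d$ and $T$.

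| | General loss | $p$-expectile, $p\le 1/2$ |
|---|---|---|
| Saux and Maillard (2023), main theorem | $\kappa Rd\sqrt T/m$ | $Rd\sqrt T/p^2$ |
| Design-matrix argument | $Rd\sqrt T/m$ | $Rd\sqrt T/p$ |
| This paper, upper and lower bounds | $d\sqrt{\mathcal V_T}$ | $Rd\sqrt{T\log(1/p)/p}$ |

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\nu f=\int f\,d\nu$. The Lipschitz constant of $f$ on an interval $I$ is $\operatorname{Lip}(f;I)$, and $|I|$ is the length of $I$. The letter $C$ denotes a universal constant that may change between occurrences. For a horizon $T\ge2$ and $\delta\in(0,1)$, set
$$J=\lceil\log_2T\rceil,\qquad \iota=\log(8J^3/\delta),\qquad \Lambda=\iota+d\log(3T^2),\qquad D=d\log(2d).$$

## 2 CONTEXTUAL BANDITS WITH UNKNOWN CURVATURE

### 2.1 Model and Assumptions

The unknown parameter $\theta^*$ lies in the closed Euclidean ball $\Theta\subset\mathbb R^d$ of radius $S$. At round $t$, the agent sees a nonempty compact set $\mathcal X_t$ of vectors of norm at most $L$, plays $X_t\in\mathcal X_t$ and observes $Y_t$. Put $B=SL$ and $\xi_t^*=\langle\theta^*,X_t\rangle$. The regret is
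$$\mathcal R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle\theta^*,x\rangle-\xi_t^*\Big).$$

Let $\mathcal F_t$ contain everything that precedes the draw of $Y_t$, including hidden choices of the environment, and let $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The action sets and the conditional reward laws may depend arbitrarily on the past. The known loss $\mathcal L(y,\xi)$ is finite and convex in $\xi\in\mathbb R$. Write
$$\ell_t=\mathcal L(Y_t,\cdot),\qquad \Gamma_t=\operatorname{Lip}(\ell_t;[-B,B]),\qquad \phi_t(z)=\mathbb E_t[\ell_t(\xi_t^*+z)-\ell_t(\xi_t^*)].$$

**Assumption 1 (Linear Risk).** $\phi_t(z)\ge0$ whenever $|\xi_t^*+z|\le B$.

This says that $\xi_t^*$ is the elicited risk measure of the reward.

**Assumption 2 (Clipping Level).** The agent knows $G>0$ such that $\mathbb E_t(\Gamma_t-G)_+\le G/T$ for all $t$.

A Lipschitz loss admits a constant $G$. A moment bound $\mathbb E_t\Gamma_t^k\le c$ with $k>1$ admits $G=(cT)^{1/k}$. The level $G$ will not enter the leading regret term.

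### 2.2 Local Curvature and Pooled Variance

For $r>0$, let $N_t(r)=[\xi_t^*-r,\xi_t^*+r]\cap[-B,B]$ and define
$$\mu_t(r)=\inf_{z\ne0,\ \xi_t^*+z\in N_t(r)}\frac{4\,(\phi_t(z)-2\phi_t(z/2))}{z^2},\qquad v_t(r)=\mathbb E_t\big[\operatorname{Lip}(\ell_t;N_t(r))^2\big].$$
The first is nonincreasing in $r$ and the second is nondecreasing. If the expected loss is $\mu$-strongly convex on $N_t(r)$, then $\mu_t(r)\ge\mu$. In regular cases, as $r\to0$, the two quantities tend to $\phi_t''(0)$ and to the variance of the score. The ratio $v_t/\mu_t^2$ then tends to the sandwich variance (Huber, 1967).

Let $\mu_{\min}=\min_t\mu_t(2B)$. Local curvature suffices to make it positive. Indeed, $\phi_t(z)-2\phi_t(z/2)$ is nondecreasing in $|z|$ on each side of $0$, so $\mu_t(2B)\ge(r/2B)^2\mu_t(r)$ for $r\le2B$. Our regret bound is read as $+\infty$ when $\mu_{\min}=0$.

For a nonempty $A\subseteq[T]$, let $\bar v_A(r)$ and $\bar\mu_A(r)$ be the averages over $A$. Define
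$$\varsigma_r^2(A)=\frac{\bar v_A(r)}{\bar\mu_A(r)^2},\qquad \varsigma_r=\max_A\varsigma_r(A),\qquad \mathcal V_T(r)=\max_{\mathcal P}\sum_{A\in\mathcal P}|A|\,\varsigma_r^2(A),$$
where $\mathcal P$ ranges over the partitions of $[T]$. The following properties are proved in Appendix A. We omit the argument $r$.

**Lemma 1 (Pooling).**

1. If $v_t\le a+b\mu_t$ for all $t$, with $a,b\ge0$, then $\mathcal V_T\le\sum_t(a/\mu_t^2+b/\mu_t)$.
2. $\sum_tv_t/\mu_t^2\le\mathcal V_T\le\sum_tv_t/\min_s\mu_s^2$.
3. $\mathcal V_T\le(1+\log T)\max_A|A|\,\varsigma^2(A)$.

In particular, $\mathcal V_T=\sum_tv_t/\mu_t^2$ when either $v_t$ or $\mu_t$ is constant.

### 2.3 An Optimistic Algorithm Based on Loss Differences

Define the clipped losses, the scales and the threshold by
$$\tilde\ell_t=\min(1,G/\Gamma_t)\,\ell_t,\qquad \Delta_j=2B\,2^{-j},\qquad \beta(V)=3\sqrt{\iota V}+4G\iota.$$

**Algorithm 1: LinUCB-LC**

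*Initialization.* Set $\Theta_1=K=\Theta$. Set $F_j\equiv0$ and $V_j=0$ for $0\le j<J$.

*For $t=1,\dots,T$:*

1. Play $X_t\in\arg\max_{x\in\mathcal X_t}\max_{\theta\in\Theta_t}\langle\theta,x\rangle$. Let $I_t=\{\langle\theta,X_t\rangle:\theta\in\Theta_t\}$.
2. If $|I_t|\le\Delta_J$, set $\Theta_{t+1}=\Theta_t$ and go to the next round. Otherwise, let $j$ satisfy $\Delta_j/2<|I_t|\le\Delta_j$.
3. Put $\eta_t=d/\sqrt{V_j+d^2G^2}$. Let $\pi_t$ be the law on $\Theta_t$ with density proportional to $e^{-\eta_tF_j}$. Let $u_t$ and $s_t^2$ be the mean and variance of $\langle\theta,X_t\rangle$ under $\pi_t$, and set
$$w_t=1/\max(\Delta_j,\sqrt d\,s_t).$$
4. Observe $Y_t$ and form
$$f_t(\theta)=w_t\big(\tilde\ell_t(\langle\theta,X_t\rangle)-\tilde\ell_t(u_t)\big),\qquad g_t=\operatorname{Lip}(\tilde\ell_t;I_t).$$
Add $f_t$ to $F_j$ and $g_t^2$ to $V_j$. Then set $\Theta_{t+1}=\{\theta\in\Theta_t:F_j(\theta)\le\beta(V_j)\}$.
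5. If $\operatorname{vol}\Theta_{t+1}<T^{-2d}\operatorname{vol}\Theta$, abort and play arbitrarily from then on. Otherwise, if $\operatorname{vol}\Theta_{t+1}<2^{-d}\operatorname{vol}K$, start a new *epoch*: set $K=\Theta_{t+1}$ and reset every $F_j$ and $V_j$ to zero.

The weight $w_t$ serves two purposes. The bound $w_t|I_t|\le1$ lets us test $\theta^*$ against a threshold with no factor $d$. The bound $w_ts_t\le d^{-1/2}$ removes $d$ from the leading term in the regret of exponential weights. As a result, $F_j$ is nearly flat on $\Theta_t$. The set must therefore be narrow in every direction in which curvature has accumulated, although the curvature is never estimated.

**Remark 1.** Several ingredients are borrowed. Confidence sets built from online predictions go back to Abbasi-Yadkori et al. (2012); see Clerico et al. (2025) and Kirschner et al. (2025) for versions with exponential weights. Sorting rounds by uncertainty follows Auer (2002), Zhao et al. (2023) and Pacchiano (2024). Zhao et al. also weight observations by their uncertainty. The new elements are the two-part weight $w_t$ and its use in Proposition 2.

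## 3 ANALYSIS OF LinUCB-LC

The sets $\Theta_t$ are nested, compact and convex. Step 5 allows at most $2J$ epochs. A *block* is the set of rounds of one epoch that use the same scale $\Delta=\Delta_j$, so there are at most $2J^2$ blocks. For a round in a block of scale $\Delta$, we abbreviate $\mu_t=\mu_t(\Delta)$ and $v_t=v_t(\Delta)$.

### 3.1 Concentration and Confidence Sets

The first result, proved in Appendix B, collects all the probabilistic facts we need.

**Proposition 1 (Good Event).** Under Assumptions 1–2, with probability at least $1-\delta$, the algorithm never aborts and $\theta^*\in\Theta_t$ for all $t$. On the same event, every initial segment $A$ of every block satisfies the following, with $V_A=\sum_{t\in A}g_t^2$:
$$V_A\le2\sum_{t\in A}v_t+G^2\iota,\tag{1}$$
$$\frac14\sum_{t\in A}w_t\mu_ts_t^2\le\sum_{t\in A}\big(\pi_tf_t-f_t(\theta^*)\big)+\beta(V_A),\tag{2}$$
and, for all $\theta\in\bigcap_{t\in A}\Theta_t$,
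$$\frac14\sum_{t\in A}w_t\mu_t\langle\theta-\theta^*,X_t\rangle^2\le2\sum_{t\in A}\Big(f_t(\theta)+f_t(\theta^*)-2f_t\big(\tfrac{\theta+\theta^*}2\big)\Big)+4G\Lambda.\tag{3}$$

The summands on the right of (3) are nonnegative by convexity. For this reason, uniformity in $\theta$ costs only the additive term $G\Lambda$.

### 3.2 Exponential Weights and Local Curvature

The right-hand sides of (2) and (3) are controlled by a deterministic lemma.

**Lemma 2 (Regret of Exponential Weights).** Let $t$ belong to a block, and let $A$ be the set of earlier rounds of that block. Then $\pi_sf_s\ge0$ for $s\in A$, and for all $\theta\in\Theta_t$,
$$\sum_{s\in A}\big(\pi_sf_s-f_s(\theta)\big)\le\beta(V_A)+7\sqrt{V_A}+3dG.$$

Together, these results limit the total curvature that a block can contain. Lemma 2 and the next proposition are proved in Appendix C.

**Proposition 2 (Curvature of a Block).** On the event of Proposition 1, every block $A$ of scale $\Delta$ satisfies
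$$\Delta\sum_{t\in A}\mu_t(\Delta)\le CD\Big(\sqrt{\iota\sum\nolimits_{t\in A}v_t(\Delta)}+G\Lambda\Big).$$

### 3.3 Regret Bounds

By optimism, a block $A$ of scale $\Delta$ costs at most $|A|\Delta$. Summing over blocks gives our main result, proved in Appendix D.

**Theorem 1 (Regret of LinUCB-LC).** Under Assumptions 1–2, with probability at least $1-\delta$, simultaneously for all $r>0$,
$$\mathcal R_T\le CD\sqrt{\iota J\min\{T\varsigma_r^2,\ J\,\mathcal V_T(r)\}}+C\left(\frac{\iota JD^2\varsigma_{2B}^2}{r}+\frac{J^2D\Lambda G}{\mu_{\min}}\right)+2B.$$

The radius $r$ is not an input of the algorithm. Suppose that $1/\mu_{\min}$ and $\mathbb E_t\Gamma_t^3$ are bounded. With $G=O(T^{1/3})$ and $r=T^{-1/4}$, all terms after the first are then $o(\sqrt T)$.

**Corollary 1 (Losses with Bounded Curvature).** Assume, as Saux and Maillard (2023) do, that $\mathcal L(y,\cdot)$ is $m$-strongly convex with an $M$-Lipschitz derivative, and that $\ell_t'(\xi_t^*)$ is conditionally centered and $R$-sub-Gaussian. Take $G=2MB+R\sqrt{2\log(2T)}$ and fix $r\le R/M$. The first term in Theorem 1 is at most
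$$CRD\sqrt{\iota J\min\Big\{\frac T{m^2},\ J\sum_{t=1}^T\frac1{\mu_t(r)^2}\Big\}},$$
and the other terms are polylogarithmic in $T$.

For fixed $d$ and $\delta$, this also lowers the growth in $T$ from $\sqrt T\log T$ to $\sqrt{T\log T\log\log T}$.

### 3.4 Three Risk Measures

The calculations for Corollary 1 and for these examples are in Appendix A.

**Example 1 (Expectiles).** Let $\mathcal L(y,\xi)=|p-\mathbf 1_{y<\xi}|(y-\xi)^2$ with $p\le1/2$, and let the score be $R$-sub-Gaussian. A flat expected loss then forces a small score variance. For $r=pR$,
$$v_t(r)\le CR^2\log(1/p)\,\mu_t(r).\tag{4}$$
Since $\mu_t(r)\ge2p$, we get $\varsigma_r^2\le CR^2\log(1/p)/p$. The leading regret term is thus at most $CRD\sqrt{\iota JT\log(1/p)/p}$. No density or continuity assumption is needed.

**Example 2 (Quantiles).** Let $\mathcal L(y,\xi)=(p-\mathbf 1_{y<\xi})(y-\xi)$ and $G=1$. Suppose that within a fixed distance $r_0$ of $\xi_t^*$, the reward has a density in $[\omega_t,\omega_{\max}]$, where $\omega_t\ge\omega_{\min}>0$. The agent knows none of these quantities. Up to terms polylogarithmic in $T$,
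$$\mathcal R_T=\tilde O\Big(d\sqrt{p(1-p)\sum\nolimits_t\omega_t^{-2}}\Big).$$

**Example 3 (Entropic Risk).** Let $\mathcal L(y,\xi)=\xi/\gamma+e^{\gamma(y-\xi)}/\gamma^2$ with $\gamma\ne0$, and put $U_t=e^{\gamma(Y_t-\xi_t^*)}$, so that $\mathbb E_tU_t=1$. For $r\le1/|\gamma|$,
$$\mathcal V_T(r)\le C\Big(\gamma^{-2}\sum\nolimits_t\operatorname{Var}(U_t\mid\mathcal F_t)+Tr^2\Big).$$
A bound on $\mathbb E_tU_t^3$ suffices for Assumption 2. This covers Gaussian rewards, whose score is not sub-Gaussian.

## 4 LOWER BOUND

We now show that the leading term is needed near any finite collection of regular reward laws. Let $\psi_\xi(y)$ be the right derivative of $\mathcal L(y,\cdot)$ at $\xi$. Call a law $\nu$ *regular with constants $(\mu,v)$* if:

- $\operatorname{Lip}(\mathcal L(y,\cdot);[-B,B])$ belongs to $L^3(\nu)$;
- $\xi\mapsto\nu\psi_\xi$ is continuously differentiable near $0$, with value $0$ and derivative $\mu>0$ at $0$;
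- $v=\nu\psi_0^2>0$.

**Theorem 2 (Local Minimax Lower Bound).** Fix $d\ge2$, regular laws $\nu_1,\dots,\nu_k$ with constants $(\mu_i,v_i)$, and a probability vector $\alpha$ with positive entries. With $|q|=\sum_iq_i$, let
$$W=\max_{0\le q\le\alpha,\ q\ne0}\ \frac{|q|^2\sum_iq_iv_i}{(\sum_iq_i\mu_i)^2}.$$
For all large $T$, there is a finite family of environments, with action sets fixed in advance, that satisfy Assumptions 1–2 with a common $G=O(T^{1/3})$ and have the following properties.

1. Every algorithm has, in one of them, $\mathcal R_T\ge d\sqrt{WT\log T}/250$ with probability at least $1/8$.
2. Each round has a hidden label $i_t\in[k]$, and the label frequencies converge to $\alpha$ in probability. For $r=T^{-1/4}$, we have $\mu_t(r)=\mu_{i_t}+o(1)$ and $v_t(r)=v_{i_t}+o(1)$, uniformly over rounds, actions and environments. Also, $1/\mu_{\min}$ and $\varsigma_{2B}$ are bounded.

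The proof, in Appendix E, combines the multi-scale idea of Li et al. (2019) with the classical least favorable tilt (van der Vaart, 1998, Ch. 25). We spread the tilt over the labels so that every label has exactly the prescribed risk.

By part 2 and Lemma 1, these environments have $\mathcal V_T(r)\le(1+o_{\mathbb P}(1))\,WT\log T$. The lower bound is therefore at least of order $d\sqrt{\mathcal V_T(r)}$, which matches Theorem 1 up to logarithmic factors. For $k=1$ and constant $\delta$, the two theorems identify the rate as
$$\frac{\sqrt v}{\mu}\,d\sqrt{T\log T}$$
within a factor $O(\log(2d)\sqrt{\log\log T})$.

**Corollary 2 (Expectiles).** Let $d\ge2$, $p\le1/2$, and let $T$ be large. Every algorithm suffers each of the following with probability at least $1/8$ in some $p$-expectile environment.

1. $\mathcal R_T\ge Rd\sqrt{T\log T\,\log(1/p)/p}\,/1000$, with $R$-sub-Gaussian scores.
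2. $\mathcal R_T\ge d\sqrt{T\log T/p}\,/1250$, although $v_t(r)/\mu_t(r)^2=1+o(1)$ in every round for $r=T^{-1/4}$.

The first part shows that the dependence on $p$ in Example 1 is exact. The second shows that $\mathcal V_T$ cannot in general be replaced by the unpooled sum $\sum_tv_t/\mu_t^2$.

## 5 CONCLUSION

Up to logarithmic factors, the leading regret term of risk-aware linear bandits is set by a pooled sandwich variance. One algorithm attains it for smooth and non-smooth convex losses without knowing the curvature.

Our results are statistical. Algorithm 1 uses the horizon, exact volumes of convex sets and exact moments of log-concave laws, and we make no claim on its running time. Its lower-order terms can exceed earlier bounds at short horizons. For the mean, the leading term is already known up to logarithms (Zhao et al., 2023). Two open directions are an online-gradient version with the same guarantee and an extension to jointly elicitable measures such as CVaR.

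## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Berend, D., Kontorovich, A. (2013). On the concentration of the missing mass. *Electron. Commun. Probab.*
- Blum, A., Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*.
- Clerico, E., Flynn, H., Kotłowski, W., Neu, G. (2025). Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555.
- Farsang, M., Mineiro, P., Zhang, W. (2022). Conditionally risk-averse contextual bandits. Preprint.
- Faury, L., Abeille, M., Calauzènes, C., Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
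- Filippi, S., Cappé, O., Garivier, A., Szepesvári, C. (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
- Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Fifth Berkeley Symposium*.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Kim, S., Lee, J., Yun, S.-Y. (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
- Kirschner, J., Krause, A., Meziu, M., Mutný, M. (2025). Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.
- Li, Y., Wang, Y., Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Pacchiano, A. (2024). Second order bounds for contextual bandits with function approximation. arXiv:2409.16197.
- Saux, P., Maillard, O.-A. (2023). Risk-aware linear bandits with convex loss. *AISTATS*. arXiv:2209.07154.
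- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wen, S., Li, Y., Zheng, Z. (2026). GRAB: Risk-aware online decision making with high-dimensional covariates. arXiv:2612.19912.
- Zhao, H., He, J., Zhou, D., Zhang, T., Gu, Q. (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. *COLT*.

## A POOLED VARIANCE AND EXAMPLES

**Proof of Lemma 1.** For part 1, Jensen's inequality gives
$$|A|\varsigma^2(A)\le|A|\big(a/\bar\mu_A^2+b/\bar\mu_A\big)\le\sum_{t\in A}\big(a/\mu_t^2+b/\mu_t\big).$$
Part 2 follows from the partition into singletons and from $\bar\mu_A\ge\min_s\mu_s$.

For part 3, order the cells $A_1,A_2,\dots$ of a partition by decreasing $\varsigma$, and let $E_l=A_1\cup\dots\cup A_l$. Then
$$\bar v_{E_l}\ge\varsigma^2(A_l)\sum_{i\le l}\frac{|A_i|}{|E_l|}\bar\mu_{A_i}^2\ge\varsigma^2(A_l)\,\bar\mu_{E_l}^2.$$
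Hence $\varsigma^2(A_l)\le\varsigma^2(E_l)\le|E_l|^{-1}\max_A|A|\varsigma^2(A)$. Finally, $\sum_l|A_l|/|E_l|\le1+\log T$. ∎

**Proof of Corollary 1.** Let $\zeta=\ell_t'(\xi_t^*)$. Assumption 1 follows from convexity and $\mathbb E_t\zeta=0$. We have $\Gamma_t\le|\zeta|+2MB$. For $a=R\sqrt{2\log(2T)}$,
$$\mathbb E_t(|\zeta|-a)_+\le\int_a^\infty2e^{-x^2/(2R^2)}dx\le\frac{R^2}{aT}\le\frac GT,$$
which is Assumption 2. For every $r$, we have $\mu_t(r)\ge m$ and $v_t(r)\le(R+Mr)^2$. In particular $\varsigma_{2B}\le(R+2MB)/m$, and $v_t(r)\le4R^2$ for $r\le R/M$. Apply Theorem 1 and part 1 of Lemma 1. ∎

**Expectiles.** Let $r=pR$, $a=2R\sqrt{\log(1/p)}\ge R$, and $q=\mathbb P(Y_t<\xi_t^*-r\mid\mathcal F_t)$. On $N_t(r)$, the second derivative of the expected loss is almost everywhere at least $2(1-p)q+2p(1-q)$. Thus $\mu_t(r)\ge\max(2p,q)$.

The event $|\zeta|>a$ has conditional probability at most $2p^2$. Also $\mathbb E_t\zeta^2\le R^2$ and $\mathbb E_t\zeta^4\le16R^4$. By Cauchy–Schwarz,
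$$\mathbb E_t[|\zeta|\mathbf 1_{|\zeta|>a}]\le2Rp,\qquad\mathbb E_t[\zeta^2\mathbf 1_{|\zeta|>a}]\le6R^2p.$$
Since $\zeta\le2r$ when $Y_t\ge\xi_t^*-r$, we get $\mathbb E_t|\zeta|=2\mathbb E_t\zeta_+\le2(2r+aq+2Rp)$. Therefore
$$\mathbb E_t\zeta^2\le a\,\mathbb E_t|\zeta|+6R^2p\le Ca^2(p+q).$$
Now (4) follows from $v_t(r)\le2\mathbb E_t\zeta^2+8r^2$.

**Quantiles.** Take $r=\min\{r_0,\,p(1-p)/(2\omega_{\max})\}$. The second derivative of the expected loss is the density, so $\mu_t(r)\ge\omega_t$. Splitting according to whether $Y_t$ is below, above or inside $[\xi_t^*-r,\xi_t^*+r]$ gives
$$v_t(r)\le p(1-p)^2+(1-p)p^2+2r\omega_{\max}\le2p(1-p).$$
Apply part 1 of Lemma 1.

**Entropic risk.** Here $\phi_t''(z)=e^{-\gamma z}$, so $\mu_t(r)\ge1/e$. Moreover,
$$\gamma\,\ell_t'(\xi_t^*+z)=e^{-\gamma z}(1-U_t)+(1-e^{-\gamma z}).$$
Hence $v_t(r)\le2e^2(\gamma^{-2}\operatorname{Var}(U_t\mid\mathcal F_t)+r^2)$. Apply part 2 of Lemma 1.

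## B PROOF OF PROPOSITION 1

**Three standard inequalities.** Let $Z_t$ be $\mathcal F_{t+1}$-measurable. Each bound below holds simultaneously for all partial sums up to time $T$.

Suppose that $|Z_t|\le g_t\le G$, and write $V=\sum g_t^2$. With probability at least $1-Je^{-\iota}$,
$$\sum(Z_t-\mathbb E_tZ_t)\le3\sqrt{\iota V}+2G\iota\le\beta(V)-2G.\tag{5}$$
To see this, use $e^{x-x^2}\le1+x$ for $x\ge-1/2$. It shows that $\exp\sum(\lambda Z_t-\lambda\mathbb E_tZ_t-\lambda^2Z_t^2)$ is a supermartingale for $0<\lambda\le1/(2G)$. By Ville's inequality and a union bound, the left side of (5) is at most $\lambda V+\iota/\lambda$ for all $\lambda\in\{2^{-i}/G:i\in[J]\}$. Choose the largest such $\lambda$ not exceeding $\sqrt{\iota/V}$. It exists because $V\le TG^2$.

Suppose instead that $0\le Z_t\le G$. Each of the following holds with probability at least $1-e^{-x}$:
$$\sum Z_t\le2\sum\mathbb E_tZ_t+Gx,\qquad\sum\mathbb E_tZ_t\le2\sum Z_t+2Gx.\tag{6}$$
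These follow from Ville's inequality, since $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ for $Z\in[0,1]$.

**Setup.** Fix an epoch index and a scale $\Delta$. We apply these inequalities to the rounds of that block for which $\theta^*\in\Theta_t$, setting the other summands to zero. This selection is $\mathcal F_t$-measurable, as are $I_t$, $\pi_t$, $u_t$ and $w_t$. On a selected round,
$$\xi_t^*,u_t\in I_t\subseteq N_t(\Delta),\qquad w_t|I_t|\le1,\qquad w_t\le T/(2B).$$
The function $\ell_t-\tilde\ell_t$ is $(\Gamma_t-G)_+$-Lipschitz on $[-B,B]$. For $\mathcal F_t$-measurable $\xi,\xi'\in I_t$, Assumption 2 therefore gives
$$\big|\mathbb E_t[(\ell_t-\tilde\ell_t)(\xi)-(\ell_t-\tilde\ell_t)(\xi')]\big|\le|\xi-\xi'|\,G/T.\tag{7}$$

**The true parameter.** Take $Z_t=f_t(\theta^*)$. Then $|Z_t|\le g_t$, and $\mathbb E_tZ_t\le G/T$ by Assumption 1 and (7). By (5),
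$$\sum f_t(\theta^*)\le\beta(V)-G.\tag{8}$$

**Proof of (1).** Apply the first bound in (6) to $g_t^2/G$, using $\mathbb E_tg_t^2\le v_t$.

**Proof of (2).** Take $Z_t=f_t(\theta^*)-\pi_tf_t$, so that $|Z_t|\le g_t$. For $\xi_t^*+z\in I_t$, Assumption 1 gives
$$\phi_t(z)\ge\phi_t(z)-2\phi_t(z/2)\ge\mu_tz^2/4.\tag{9}$$
The second moment of $\langle\theta,X_t\rangle-\xi_t^*$ under $\pi_t$ is at least $s_t^2$. With (7), this yields $-\mathbb E_tZ_t\ge w_t\mu_ts_t^2/4-G/T$. Now apply (5).

**Proof of (3).** For $\theta\in\Theta$, let $\xi_t^*+z_t(\theta)$ be the projection of $\langle\theta,X_t\rangle$ onto $I_t$. Define
$$Q_t(\theta)=w_t\big[\tilde\ell_t(\xi_t^*+z_t(\theta))+\tilde\ell_t(\xi_t^*)-2\tilde\ell_t(\xi_t^*+z_t(\theta)/2)\big].$$
By convexity and the Lipschitz bound, $0\le Q_t\le G$. Applying (7) to each half of the segment gives
$$\mathbb E_tQ_t(\theta)\ge w_t\mu_tz_t(\theta)^2/4-G/T.$$
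Both $Q_t$ and $\mathbb E_tQ_t$ are Lipschitz in $\theta$ with constant $2w_tGL\le GT/S$.

Take an $(S/T^2)$-net of $\Theta$ with at most $(3T^2)^d$ points. Apply the second bound in (6) with $x=\Lambda$ at each point. The total failure probability is at most $e^{-\iota}$. Passing to the nearest net point changes each sum by at most $G$. Hence, for all $\theta\in\Theta$,
$$\frac14\sum w_t\mu_tz_t(\theta)^2\le2\sum Q_t(\theta)+4G+2G\Lambda.$$
The projection has no effect when $\theta\in\Theta_t$, and $\Lambda\ge2$. This gives (3).

**Conclusion.** Over all blocks, the failure probability is at most $2J^2(2J+2)e^{-\iota}\le\delta$. It remains to show that, outside this failure event, every round of every block is selected.

Let $\Theta^\circ=(1-T^{-2})\theta^*+T^{-2}\Theta$, which contains $\theta^*$. Suppose that $\Theta^\circ\subseteq\Theta_s$ for all $s\le t$. Then (8) applies to the whole current sum $F_j$. This function is $GT^2/(2S)$-Lipschitz, and all points of $\Theta^\circ$ are within $2S/T^2$ of $\theta^*$. So $F_j\le\beta(V_j)$ on $\Theta^\circ$, and $\Theta^\circ\subseteq\Theta_{t+1}$. By induction, this inclusion always holds. Since $\operatorname{vol}\Theta^\circ=T^{-2d}\operatorname{vol}\Theta$, the algorithm never aborts. ∎

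## C PROOFS OF LEMMA 2 AND PROPOSITION 2

Fix a block of scale $\Delta$, and let $K$ be the set that opens its epoch. In this appendix, we renumber the rounds of the block as $i=1,\dots,n$ and write
$$F_i=\sum_{k<i}f_k,\qquad V_i=\sum_{k<i}g_k^2,\qquad P_i=\sum_{k<i}\pi_kf_k.$$
By construction, $\Theta_{i+1}\subseteq\Theta_i\subseteq K$, $\operatorname{vol}\Theta_i\ge2^{-d}\operatorname{vol}K$, and $F_i\le\beta(V_i)$ on $\Theta_i$.

**Proof of Lemma 2.** Jensen's inequality gives $\pi_if_i\ge0$. Define
$$\Psi_i=\frac1{\eta_i}\log\left(\frac1{\operatorname{vol}K}\int_{\Theta_i}e^{-\eta_iF_i}\right),$$
so that $\Psi_1\le0$. Under the uniform law on $K$, the $L^\eta$ norm is nondecreasing in $\eta>0$. Since $\eta_{i+1}\le\eta_i$ and $\Theta_{i+1}\subseteq\Theta_i$,
$$\Psi_{i+1}\le\Psi_i+\eta_i^{-1}\log\pi_i(e^{-\eta_if_i})\le\Psi_i-\pi_if_i+\eta_i\pi_i(f_i^2).$$
The last step uses $|\eta_if_i|\le1$ on $\Theta_i$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$.

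By the choice of $w_i$, we have $\pi_i(f_i^2)\le w_i^2g_i^2s_i^2\le g_i^2/d$. Since $V_i+d^2G^2\ge V_{i+1}$,
$$\eta_i\pi_i(f_i^2)\le\frac{g_i^2}{\sqrt{V_i+d^2G^2}}\le2\big(\sqrt{V_{i+1}}-\sqrt{V_i}\big).$$
Summing gives $\Psi_i\le-P_i+2\sqrt{V_i}$.

For a lower bound we shrink the domain, as in Blum and Kalai (1999). Given $\theta\in\Theta_i$, the set $(\theta+\Theta_i)/2$ lies in $\Theta_i$ and has volume at least $4^{-d}\operatorname{vol}K$. On it, $F_i\le(F_i(\theta)+\beta(V_i))/2$ by convexity. As $d/\eta_i\le\sqrt{V_i}+dG$,
$$\Psi_i\ge-\tfrac12\big(F_i(\theta)+\beta(V_i)\big)-(\sqrt{V_i}+dG)\log4.$$
The two bounds give $2P_i-F_i(\theta)\le\beta(V_i)+7\sqrt{V_i}+3dG$. The claim follows because $P_i\ge0$. ∎

**Proof of Proposition 2.** Let $b=\sqrt{\iota V_n}+G\Lambda$. For $i\le n$ and $\theta\in\Theta_i$, the construction and Lemma 2 give
$$F_i(\theta)\le\beta(V_i)\le4b,\qquad -F_i(\theta)\le P_i-F_i(\theta)\le10b.\tag{10}$$

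*A single round.* Since $|I_i|>\Delta/2$, some $z$ with $|z|>\Delta/4$ has $\xi_i^*+z\in I_i$. By (9) and Assumption 2, $\mu_iz^2/4\le\phi_i(z)\le2G|z|$. Hence
$$\mu_i\Delta\le32G.\tag{11}$$
This handles round $n$. We split the rounds $i<n$ according to which term defines $w_i$.

*Rounds with $\sqrt d\,s_i>\Delta$.* Here $w_is_i^2=s_i/\sqrt d>\Delta/d$. By (2) and (10), these rounds satisfy
$$\Delta\sum\mu_i\le4d\big(P_n-F_n(\theta^*)+\beta(V_n)\big)\le56\,db.\tag{12}$$

*Rounds with $\sqrt d\,s_i\le\Delta$.* Here $w_i=1/\Delta$. For any $i\le n$ and $\theta\in\Theta_i$, the midpoint of $\theta$ and $\theta^*$ lies in $\Theta_i$. By (10),
$$F_i(\theta)+F_i(\theta^*)-2F_i\big(\tfrac{\theta+\theta^*}2\big)\le28b.$$
Then (3) gives
$$\sum_{k<i}w_k\mu_k\langle\theta-\theta^*,X_k\rangle^2\le240b.\tag{13}$$

By John's theorem (John, 1948), the convex body $K$ lies in an ellipsoid of volume at most $d^d\operatorname{vol}K$. Double this ellipsoid and recenter it at $\theta^*\in K$. The result is an ellipsoid $\{\|\theta-\theta^*\|_{H_1}\le1\}\supseteq K$ of volume at most $(2d)^d\operatorname{vol}K$, where $\|x\|_H^2=x^\top Hx$. Define
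$$H_i=H_1+\frac1{240b}\sum_{k<i}w_k\mu_kX_kX_k^\top.$$
By (13), $\Theta_i\subseteq\{\|\theta-\theta^*\|_{H_i}^2\le2\}$. Comparing volumes at $i=n$, and widths in the direction $X_i$, gives
$$\frac{\det H_n}{\det H_1}\le(32d^2)^d,\qquad\|X_i\|_{H_i^{-1}}^2\ge\frac{|I_i|^2}8\ge\frac{\Delta^2}{32}.$$
The determinant never decreases. On a round with $w_i=1/\Delta$, it is multiplied by at least $1+x_i$, where $x_i=\mu_i\Delta/(7680b)$. By (11), $x_i\le1$, so $\log(1+x_i)\ge x_i/2$. These rounds therefore satisfy
$$\Delta\sum\mu_i\le Cb\,d\log(32d^2).\tag{14}$$

Adding (11), (12) and (14) gives $\Delta\sum_{i\le n}\mu_i\le CDb$. Finally, (1) gives $b\le\sqrt{2\iota\sum_{i\le n}v_i}+2G\Lambda$. ∎

## D PROOF OF THEOREM 1

We work on the event of Proposition 1. Since $\theta^*\in\Theta_t$, the best available value is at most $\max I_t$, and $\xi_t^*\ge\min I_t$. Round $t$ thus costs at most $|I_t|$. The rounds skipped in step 2 cost at most $T\Delta_J\le2B$ in total.

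A block $A$ of scale $\Delta$ costs at most $x_A=|A|\Delta$. Put $a=CD\sqrt\iota$ and $E=CDG\Lambda/\mu_{\min}$, with $C$ from Proposition 2. For every $r'\ge\Delta$, that proposition and the monotonicity of $\mu_t$ and $v_t$ give
$$x_A\le a\sqrt{|A|}\,\varsigma_{r'}(A)+E.\tag{15}$$
Substituting $|A|=x_A/\Delta$ and using $\sqrt{xy}\le(x+y)/2$ yields
$$x_A\le a^2\varsigma_{r'}^2/\Delta+2E.\tag{16}$$
The terms in $E$ add up to at most $4J^2E$, and we omit them below. For any $\tau>0$, the sum of $1/\Delta$ over the blocks with $\Delta>\tau$ is at most $4J/\tau$.

**Blocks with $\Delta>r$.** By (16) with $r'=2B$, they contribute at most $4Ja^2\varsigma_{2B}^2/r$.

**Blocks with $\Delta\le r$.** We bound these in two ways, with $r'=r$. First, they are disjoint and there are at most $2J^2$ of them. By (15) and Cauchy–Schwarz, they contribute at most $a\sqrt{2J^2\mathcal V_T(r)}$.

Second, those with $\Delta\le\tau$ contribute at most $T\tau$. By (16), the others contribute at most $4Ja^2\varsigma_r^2/\tau$. Optimizing over $\tau$ gives $4a\varsigma_r\sqrt{JT}$.

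Taking the smaller of the two bounds proves the theorem. The event does not depend on $r$. ∎

## E PROOFS OF THEOREM 2 AND COROLLARY 2

All asymptotic statements are for $T\to\infty$ with the other data fixed. Let $q$ attain the maximum defining $W$. The law $\nu=\sum_iq_i\nu_i/|q|$ is regular. Let $(\mu,v)$ be its constants and put $\varsigma=\sqrt v/\mu$. Then $W=|q|\varsigma^2$.

**Reward laws.** Bounded centered functions are dense among the centered elements of $L^2(\nu)$. So there is a bounded $h$ with
$$\nu h=0,\qquad\nu h^2=1,\qquad\nu(h\psi_0)\ge\sqrt v/2.$$
Let $\chi(\xi)=\nu(h\psi_\xi)$. Since $\psi_\xi$ is monotone in $\xi$,
$$|\chi(\xi)-\chi(\xi')|\le\|h\|_\infty|\nu\psi_\xi-\nu\psi_{\xi'}|.$$
Thus $\chi$ is Lipschitz and positive near $0$. Put $\lambda(\xi)=-\nu\psi_\xi/\chi(\xi)$. Its numerator vanishes at $0$, so its Lipschitz constant on $[-\varepsilon,\varepsilon]$ tends to $\mu/\chi(0)\le2/\varsigma$ as $\varepsilon\to0$.

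With $\tau=T^{-1/4}$, define
$$\lambda_i(\xi)=-\frac{(1-\tau)\nu_i\psi_\xi+\tau\,\nu\psi_\xi}{\chi(\xi)},\qquad\nu_{i,\xi}=(1-\tau)\nu_i+(\tau+\lambda_i(\xi)h)\,\nu.$$
We only use $|\xi|=O(\sqrt{\log T/T})$. As $\lambda_i(\xi)=O(|\xi|)$, we have $|\lambda_i(\xi)h|\le\tau$ for large $T$. Then $\nu_{i,\xi}$ is a probability law, and
$$\nu_{i,\xi}\psi_\xi=0,\qquad(1-\tau)\nu_i\le\nu_{i,\xi}\le\nu_i+2\tau\nu,\qquad\sum_i\frac{q_i}{|q|}\nu_{i,\xi}=(1+\lambda(\xi)h)\nu.\tag{17}$$
Call the last law $\nu^\xi$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives, for large $T$,
$$\operatorname{KL}(\nu^\xi\,\|\,\nu^{\xi'})\le(\lambda(\xi)-\lambda(\xi'))^2\;\nu\Big(\frac{h^2}{1+\lambda(\xi')h}\Big)\le\frac{5(\xi-\xi')^2}{\varsigma^2}.\tag{18}$$

**Environments.** Set $N=\lfloor\frac14\log_3T\rfloor$, $n=\lfloor|q|T/N\rfloor$ and $a=\varsigma/(7\sqrt n)$. The environments are indexed by signs $\sigma\in\{\pm1\}^{(d-1)\times N}$. Let $c_{j,l}=\sum_{l'<l}3^{-l'}\sigma_{j,l'}$ and
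$$\theta^*=\frac S{\sqrt d}\,(c_{1,N+1},\dots,c_{d-1,N+1},1)\in\Theta.$$
There are $N$ phases of $n$ rounds. With $e_1,\dots,e_d$ the standard basis, the actions in phase $l$ are
$$x_l(\epsilon)=\frac{\sqrt d}S\,3^la\sum_{j<d}\epsilon_j(e_j-c_{j,l}e_d),\qquad\epsilon\in\{\pm1\}^{d-1}.$$
Their norms tend to zero uniformly, so they are at most $L$ for large $T$. Their values are
$$\langle\theta^*,x_l(\epsilon)\rangle=a\sum_{j<d}\epsilon_j\sum_{l'=l}^N3^{l-l'}\sigma_{j,l'}.\tag{19}$$
The inner sum has the sign of $\sigma_{j,l}$ and absolute value in $[1/2,3/2]$. So all values are $O(\sqrt{\log T/T})$, and each *mistake* $\epsilon_j\ne\sigma_{j,l}$ costs at least $a$. After the last phase, the action set is $\{0\}$.

The hidden labels are drawn independently of each other and of the past. They have law $q/|q|$ during the phases. Afterwards they have law $(\alpha-q)/(1-|q|)$, or $\alpha$ if $q=\alpha$. Their frequencies converge to $\alpha$. The reward $Y_t$ is drawn from $\nu_{i_t,\xi_t^*}$.

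**Assumptions and part 2.** The first identity in (17) and the subgradient inequality give Assumption 1. The upper bound in (17) bounds $\mathbb E_t\Gamma_t^3$, which gives Assumption 2 with $G=O(T^{1/3})$.

Midpoint gaps of $\mathcal L(y,\cdot)$ are nonnegative for every $y$, so the two-sided bound in (17) applies to them. The expected loss under $\nu_i$ is twice continuously differentiable near $0$, with second derivative $\mu_i$ at $0$. Hence $\mu_t(r)=\mu_{i_t}+o(1)$. The same argument with a small fixed radius bounds $\mu_{\min}$ away from zero, so $\varsigma_{2B}$ is bounded.

Monotonicity of $\psi_\xi$ and continuity of $\nu_i\psi_\xi$ imply that $\psi_\xi\to\psi_0$ $\nu_i$-almost surely as $\xi\to0$. Dominated convergence and (17) then give $v_t(r)=v_{i_t}+o(1)$. Both limits are uniform because $N_t(r)\subseteq[-2r,2r]$ for large $T$.

**Part 1.** During the phases, given the agent's observations and its action, the reward has law $\nu^{\xi_t^*}$. Flip one sign $\sigma_{j,l}$. The action sets of the phases $l'\le l$ do not change. By (19), each value in phase $l'$ changes by $2a\,3^{l'-l}$ in absolute value. By (18) and the chain rule, the divergence between the two laws of the observations up to the end of phase $l$ is at most
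$$\frac{20na^2}{\varsigma^2}\sum_{l'\le l}9^{l'-l}\le\frac{20}{49}\cdot\frac98<\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over $\sigma$, each coordinate is therefore mistaken with probability at least $1/4$ in each round of each phase.

There are at most $(d-1)Nn$ mistakes. For some $\sigma$, their expected number is at least a quarter of this maximum. So at least $(d-1)Nn/8$ mistakes occur with probability at least $1/8$. On that event,
$$\mathcal R_T\ge\frac{(d-1)N\sqrt n\,\varsigma}{56}=(1+o(1))\,\frac{d-1}{56}\sqrt{\frac{WT\log T}{4\log3}}\ge\frac{d\sqrt{WT\log T}}{250}.\qquad∎$$

**Proof of Corollary 2.** For the $p$-expectile loss and $y>0$, the law $\nu_1=p\delta_{-y}+(1-p)\delta_y$ is regular, with $\mu_1=4p(1-p)$ and $v_1=4y^2p(1-p)$.

For part 1, take $k=1$ and $y^2=R^2\log(1/p)/4$. Then $W\ge R^2\log(1/p)/(16p)$, and it remains to check the sub-Gaussian condition. The Kearns–Saul inequality (see Berend and Kontorovich, 2013) states that a centered Bernoulli($p$) variable is sub-Gaussian with variance factor
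$$\frac{1-2p}{2\log((1-p)/p)},$$
extended by continuity at $p=1/2$. For $p\le1/2$, this is at most $1/(2\log(1/p))$, because $-\log(1-p)\le2p\log(1/p)$.

In our environments, the score is a multiple of a centered Bernoulli variable. The multiplier tends to $2y$ and the Bernoulli parameter tends to $p$, uniformly. The variance factor of the score is thus at most $R^2/2+o(1)\le R^2$.

For part 2, add the regular law $\nu_2=\frac12\delta_{-py'}+\frac12\delta_{(1-p)y'}$, which has $\mu_2=1$. Choose $y$ and $y'$ so that $v_1=\mu_1^2$ and $v_2=1$. Take $\alpha=(1-p,p)$. The choice $q=\alpha$ gives $W\ge p/(5p)^2=1/(25p)$, and Theorem 2 applies. ∎
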